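# Query Obfuscation: The Coverage-Imprecision Tradeoff Without Perfect Indistinguishability

Claude

*Autonomous unpublished manuscript*

***Abstract*— A block obfuscator hides a user query among $N-1$ artificial ones. Houssiau et al. measure its privacy by three attack success probabilities: finding the query ($\alpha_{ind}$), locating it within distance $R_{cov}$ ($\alpha_{cov}$), and finding it given a hint within distance $R_{imp}$ ($\alpha_{imp}$). For $R_{imp}\le R_{cov}$, they proved $\alpha_{cov}\alpha_{imp}\ge 1/N$ when $\alpha_{ind}=1/N$, and conjectured $\alpha_{cov}\alpha_{imp}\ge\alpha_{ind}$ in general. We keep their single-query model and their ordering of the radii, and remove the assumption on $\alpha_{ind}$. First, we prove that $\alpha_{cov}\alpha_{imp}\ge\alpha_{ind}^2+(1-\alpha_{ind})^2/(N-1)$. Second, we disprove the conjecture for every $N\ge3$: it can fail by a factor $(\sqrt N+1)/2$ when $N$ is a square, and never by more. Third, we study the triples attainable over all query spaces and users. For $R_{cov}\ge2R_{imp}$, they form a polyhedron that we determine exactly. For $R_{imp}\le R_{cov}<2R_{imp}$, we find the exact coverage-imprecision curve, and the least imprecision for given $\alpha_{ind}$ and $\alpha_{cov}$ up to a factor $1\pm1/N$. Finally, we construct obfuscators that approach the polyhedron for any given user satisfying explicit regularity conditions.**

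***Index Terms*— Privacy, obfuscation.**

## I. Introduction

A search engine learns a great deal from the queries it answers. Query obfuscators such as TrackMeNot [2] try to limit this by adding artificial queries to the real ones. They need no cooperation from the service, but many have been broken by attacks that separate the two kinds of traffic [3], [4].

Houssiau, Liénart, Hendrickx, and de Montjoye [1] gave the problem an adversarial formulation with three requirements. *Indistinguishability* protects the query, *coverage* protects its topic, and *imprecision* protects the query from someone who already knows the topic. Their main result [1, Thm. 2] is that the last two conflict. If the $N$ queries of a block are equally likely to be real, and $R_{imp}\le R_{cov}$, then $\alpha_{cov}\alpha_{imp}\ge1/N$.

The attacks above show that equal likelihood is hard to achieve, so this theorem leaves out the obfuscators in use. Its authors conjectured that the bound becomes $\alpha_{cov}\alpha_{imp}\ge\alpha_{ind}$ in general [1, Sec. VII-F]. They also observed a substantial gap between their bound and the obfuscators they tested.

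### A. Our Contributions

We first prove a tradeoff for every block obfuscator with $R_{imp}\le R_{cov}$ (Theorem 1). It implies the bound of [1] without any assumption on indistinguishability. It is strictly stronger whenever $\alpha_{ind}>1/N$ or $N\alpha_{cov}$ is not an integer. We then disprove the conjecture for $N\ge3$ and give a corrected form, whose constant is attained for every square $N$ (Corollary 1).

Next, we ask which guarantees are attainable when the query space and the user may be chosen freely. The answer changes at $R_{cov}=2R_{imp}$. For $R_{imp}\le R_{cov}<2R_{imp}$, Theorem 1 is tight for perfect indistinguishability and for $\alpha_{ind}\ge1/2$, and tight up to a relative error $O(1/N)$ everywhere (Theorem 2). For $R_{cov}\ge2R_{imp}$, we find all attainable triples (Theorem 3). In this second regime, giving up perfect indistinguishability can strictly improve the coverage-imprecision tradeoff.

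Finally, we construct obfuscators for a prescribed user under regularity conditions (Theorem 4). In the planar example of [1], they approach our lower bound at ten coverage levels as the number of queries grows (Corollary 2).

## II. Obfuscator and Adversary Model

### A. Setup and Assumptions

We use the model of [1]. Queries belong to a countable metric space $(\mathcal Q,d)$, with closed balls $B[x,R]$. The user draws one query $X\sim T_X$. The obfuscator outputs a random block $Z$ of $N\ge2$ distinct queries, with $Z_I=X$ for some index $I$. The adversary knows $T_X$ and the obfuscator, and is computationally unbounded. Throughout, we write $n=N-1$.

### B. Privacy Games

Fix radii $R_{cov},R_{imp}>0$. Each guarantee is the best success probability in a game:

1. $\alpha_{ind}$: given $Z$, find $I$.
2. $\alpha_{cov}$: given $Z$, find $y\in\mathcal Q$ with $d(y,X)\le R_{cov}$.
3. $\alpha_{imp}$: given $Z$ and a hint $Q$, find $I$.

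Given $(X,Z)$, the hint is uniform on $B[X,R_{imp}]$, which is assumed finite. We denote its law by $T_{Q|X}$. We always have $1/N\le\alpha_{ind}\le\min(\alpha_{cov},\alpha_{imp})$ [1, Prop. 1 and Thm. 1]. The case $\alpha_{ind}=1/N$ is called *perfect indistinguishability*.

### C. Attainable Guarantees

For fixed $N$ and radii, call $(a,c,m)$ *attainable* if some query space, user, and obfuscator have
$$\alpha_{ind}=a,\qquad\alpha_{cov}\le c,\qquad\alpha_{imp}\le m.$$
For $1/N\le a\le1$ and $c\ge a$, let $m^*(a,c)$ be the infimum of such $m$.

Our bounds involve the piecewise linear interpolation of $1/t$ at the integers $k\ge1$:
$$\phi(t)=\frac{2k+1-t}{k(k+1)}\qquad(k\le t\le k+1).$$
This function is convex and decreasing. It satisfies $\phi(t)\ge1/t$, with equality only at integers. For $a<1$, we also define
$$\Phi(a,c)=\max\left\{a,\ \frac{a^2}{c}+(1-a)\,\phi\!\left(\frac{nc}{1-a}\right)\right\}.$$

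## III. Structure of the Guarantees

### A. Optimal Adversaries

For a block $z$ of positive probability, let $p_i=\mathbb P[I=i\mid Z=z]$ and $p(S)=\sum_{i\in S}p_i$. Let $f_q(i)=\mathbb P[I=i,Q=q\mid Z=z]$. An optimal adversary maximizes its conditional success probability on each observation. Hence $\alpha_{ind},\alpha_{cov},\alpha_{imp}$ are the expectations over $Z$ of
$$a(z)=\max_ip_i,\qquad c(z)=\max_yp(\{i:d(z_i,y)\le R_{cov}\}),\qquad m(z)=\sum_q\max_if_q(i).$$

*Proposition 1 (Mixing):* The set of attainable triples is convex.

*Proof:* Take two systems and let $\Delta=2\max(R_{cov},R_{imp})$. Replace each metric by $\min(d,\Delta)$, and place the two spaces at distance $\Delta$ from each other. No ball of radius $R_{cov}$ or $R_{imp}$ changes. Let the user follow the first system with probability $\theta$ and the second otherwise. The block reveals the system, so all three guarantees are averaged with weights $\theta$ and $1-\theta$. □

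### B. Layers

The next proposition turns the imprecision game into a fractional covering problem.

*Proposition 2 (Layers):* Let $R_{imp}\le R_{cov}$. For every block $z$, there are weights $w(S)\ge0$ on the nonempty sets $S\subseteq\{1,\dots,N\}$ such that
$$\sum_{S\ni i}w(S)=p_i,\qquad\sum_Sw(S)=m(z),\qquad w(S)>0\Rightarrow p(S)\le c(z).$$

*Proof:* Let $S_{q,u}=\{i:f_q(i)>u\}$, and set $w(S)=\sum_q\int_0^\infty\mathbf 1\{S_{q,u}=S\}\,du$. The first two sums equal $\sum_qf_q(i)$ and $\sum_q\max_if_q(i)$, respectively. If $i\in S_{q,u}$, then $d(z_i,q)\le R_{imp}\le R_{cov}$. Therefore $p(S_{q,u})\le c(z)$. □

For close radii, the reduction can be reversed.

*Proposition 3 (Realizing Layers):* Let $R_{imp}\le R_{cov}<2R_{imp}$, and let $p$ be a probability vector on $\{1,\dots,N\}$. Suppose that weights $w(S)\ge0$ satisfy $\sum_{S\ni i}w(S)=p_i$ for all $i$, and that $p(S)\le c$ whenever $w(S)>0$. Then $m^*(\max_ip_i,c)\le\sum_Sw(S)$.

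*Proof:* Fix a large $L$. Let $\mathcal Q$ consist of $x_1,\dots,x_N$ and disjoint sets $Y_S$ of $\lceil Lw(S)\rceil$ further points. Set $d(x_i,y)=R_{imp}$ when $y\in Y_S$ and $i\in S$. Set all other distances between distinct points to $2R_{imp}$. The triangle inequality holds because nonzero distances differ by a factor of at most two.

Let $T_X(x_i)=p_i$, and let the block be a uniform shuffle of $x_1,\dots,x_N$. Then $\alpha_{ind}=\max_ip_i$. A ball of radius $R_{cov}$ has probability either $p_i$ for some $i$, or $p(S)$ for some $S$ with $w(S)>0$. Both are at most $c$.

Finally, $|B[x_i,R_{imp}]|\ge Lp_i$, so $p_iT_{Q|X}(q|x_i)\le1/L$ for all $q$ and $i$. This gives
$$\alpha_{imp}\le\frac{|\mathcal Q|}L\le\sum_Sw(S)+\frac{N+2^N}{L}.$$
Let $L\to\infty$. □

### C. Cluster Obfuscators

Let $1\le s\le r\le N$ and $g\ge0$ be integers with $s+gr\le N$. Define
$$v(s,r,g)=\frac1{s+gr}\left(1,\ r,\ 1+gr\,\phi\!\left(\frac{N-s}g\right)\right),$$
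where the term containing $\phi$ is zero if $g=0$. There are at most $N^2$ such points. Let
$$\mathcal P_N=\operatorname{conv}\{v(s,r,g)\}+\{0\}\times[0,\infty)^2.$$

*Proposition 4:* If $R_{imp}\le R_{cov}$, every point of $\mathcal P_N$ is attainable.

*Proof:* By Proposition 1, it suffices to attain each $v(s,r,g)$. Form one cluster of $s$ queries, each of weight $1$. If $g\ge1$, split $N-s$ further queries into $g$ clusters whose sizes differ by at most one. Give each of these clusters total weight $r$, shared equally. Their sizes are at least $r$, so no query has weight above $1$. If $g=0$, add $N-s$ queries of weight zero to the first cluster instead.

Normalize the weights by $s+gr$ to obtain $T_X$. Use distance $R_{imp}$ within clusters and $2R_{cov}$ between them. The block is a uniform shuffle of all $N$ queries.

Balls of either radius are now clusters. Thus $\alpha_{ind}$ is the largest probability of a query, and $\alpha_{cov}$ is the largest probability of a cluster. Also, $\alpha_{imp}$ is the sum, over clusters, of the largest query probability in the cluster. For $g\ge1$, the reciprocals of the $g$ balanced sizes sum to $g\phi((N-s)/g)$, which gives the claimed triple. □

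## IV. Coverage-Imprecision Tradeoff

### A. Bounds for All Obfuscators

*Theorem 1 (General Tradeoff):* Let $R_{imp}\le R_{cov}$. For every query space, user, and obfuscator of block size $N$,
$$\alpha_{imp}\ge\phi(N\alpha_{cov}),\tag{1}$$
$$\alpha_{cov}\,\alpha_{imp}\ge\alpha_{ind}^2+\frac{(1-\alpha_{ind})^2}{N-1},\tag{2}$$
$$\alpha_{cov}+\alpha_{imp}\ge2\alpha_{ind}+\frac{1-\alpha_{ind}}{N-1}.\tag{3}$$
If $\alpha_{ind}<1$, then also
$$\alpha_{imp}\ge\left(1-\frac1{8N}\right)\Phi(\alpha_{ind},\alpha_{cov}).\tag{4}$$

*Proof:* Fix a block, and abbreviate its three values to $a,c,m$. Relabel so that $a=p_1\ge p_2\ge\cdots$, and take $w$ from Proposition 2. We only consider sets with $w(S)>0$. Their elements have $p_i>0$, and the Cauchy-Schwarz inequality gives
$$c\sum_{i\in S}\frac1{p_i}\ge|S|^2.\tag{5}$$

*Proof of (1).* For every integer $k\ge1$, we have $|S|^2\ge(2k+1)|S|-k(k+1)$. Multiply (5) by $w(S)$ and sum over $S$. Each index with $p_i>0$ contributes exactly $c$ to the left side, and $\sum_Sw(S)|S|=1$. Hence
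$$Nc\ge2k+1-k(k+1)m.$$
Average over blocks and take $k=\lfloor N\alpha_{cov}\rfloor$.

*Proof of (3).* If some set of positive weight contains both $1$ and $2$, then $c\ge p_1+p_2$ and $m\ge p_1$. Otherwise, $m\ge p_1+p_2$ and $c\ge p_1$. In both cases, $c+m\ge2a+p_2\ge2a+(1-a)/n$. Average over blocks.

*An inequality for (2) and (4).* Let $\sigma>0$, and let $\gamma\ge j(\sigma-j)$ for all integers $j\ge0$. If $1\notin S$, then (5) gives
$$c\sum_{i\in S}\frac1{p_i}\ge\sigma|S|-\gamma.$$
If $1\in S$, sum the inequality $c/p_i\ge\sigma-\sigma^2p_i/(4c)$ over $S'=S\setminus\{1\}$. Since $p(S')\le c-a$, we get
$$c\sum_{i\in S'}\frac1{p_i}\ge\sigma|S'|-\frac{\sigma^2}4\left(1-\frac ac\right).$$
Sets of the first kind have total weight $m-a$, and sets of the second kind have total weight $a$. Moreover, $\sum_Sw(S)|S\setminus\{1\}|=1-a$. Summing with weights $w(S)$ therefore yields
$$nc\ge\sigma(1-a)-\gamma(m-a)-\frac{\sigma^2}4\left(a-\frac{a^2}c\right).\tag{6}$$
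By Cauchy-Schwarz, $\mathbb E[a(Z)^2/c(Z)]\ge\alpha_{ind}^2/\alpha_{cov}$. All other terms are affine, so (6) also holds for $(a,c,m)=(\alpha_{ind},\alpha_{cov},\alpha_{imp})$. We use this meaning of $a,c,m$ from now on. If $a=1$, then $c=m=1$ and (2) holds, so assume $a<1$.

*Proof of (2).* Take $\sigma=2nc/(1-a)$ and $\gamma=\sigma^2/4$. Then (6) becomes $\gamma(m-a^2/c)\ge nc$, which is (2).

*Proof of (4).* Rescale by setting
$$(h,t,\ell)=\frac n{1-a}(a,c,m),\qquad F(h,t)=\frac{h^2}t+n\phi(t).$$
Then $1\le h\le t$ and $F(h,t)\ge N/t$. The rescaled value of $\Phi(a,c)$ is $\max\{h,F(h,t)\}$.

Take $k=\lfloor t\rfloor$, $\sigma=2k+1$, and $\gamma=k(k+1)=\sigma^2/4-1/4$. Inequality (6) becomes
$$\ell\ge F(h,t)-\frac{h(1-h/t)}{4k(k+1)}.$$
We have $h(1-h/t)\le t/4$ and $t^2\le2k(k+1)$. The subtracted term is thus at most $1/(8t)\le F(h,t)/(8N)$. Together with $\ell\ge h$, this proves (4). □

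The right side of (2) equals
$$\frac1N+\frac N{N-1}\left(\alpha_{ind}-\frac1N\right)^2.$$
Each of (1) and (2) therefore implies the bound of [1], with no assumption on $\alpha_{ind}$.

### B. The Conjectured Tradeoff

*Corollary 1:* Let $R_{imp}\le R_{cov}$.

(a) For every $N\ge3$ and every $a\in(1/N,1)$, some system has $\alpha_{ind}=a>\alpha_{cov}\alpha_{imp}$. For $N=2$, the conjecture $\alpha_{ind}\le\alpha_{cov}\alpha_{imp}$ holds.

(b) For every positive divisor $g$ of $N-1$, some system with $\alpha_{ind}=1/(g+1)$ meets (2) with equality.

(c) Every system satisfies
$$\alpha_{ind}\le\frac{\sqrt N+1}2\,\alpha_{cov}\,\alpha_{imp}.$$
Equality is attained whenever $N$ is a square.

*Proof:* (a) Proposition 4 provides the points
$$v(1,1,n)=\left(\tfrac1N,\tfrac1N,1\right),\qquad v(1,1,1)=\left(\tfrac12,\tfrac12,\tfrac N{2n}\right),\qquad v(1,1,0)=(1,1,1).$$
For $N\ge3$, we have $N/(2n)<1$. Mixing the middle point with one of the others gives $\alpha_{ind}=\alpha_{cov}=a$ and $\alpha_{imp}<1$. For $N=2$, inequality (3) gives $\alpha_{cov}\alpha_{imp}\ge\alpha_{cov}+\alpha_{imp}-1\ge\alpha_{ind}$.

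(b) At $v(1,1,g)$, we have $a=c=1/(g+1)$. The product is $cm=(1+g^2/n)/(g+1)^2=a^2+(1-a)^2/n$.

(c) We have
$$a^2+\frac{(1-a)^2}n=\frac{Na^2+1-2a}n\ge\frac{2a}{\sqrt N+1},$$
with equality at $a=1/\sqrt N$. If $N=(g+1)^2$, then $g$ divides $n=g(g+2)$, and (b) applies. □

The smallest counterexample has three queries. One is isolated and has probability $1/2$. The other two share a topic and have probability $1/4$ each. Then $\alpha_{ind}=1/2$, while $\alpha_{cov}\alpha_{imp}=\frac12\cdot\frac34=\frac38$.

### C. Close Radii

*Theorem 2 (Tightness for Close Radii):* Let $R_{imp}\le R_{cov}<2R_{imp}$.

(a) For $1/N\le c\le1$, we have $m^*(1/N,c)=\phi(Nc)$.

(b) For $1/2\le a\le1$ and $c\ge a$, we have $m^*(a,c)=\max\{a,\ 2a+(1-a)/n-c\}$.

(c) For $1/N\le a<1$ and $c\ge a$,
$$\left(1-\frac1{8N}\right)\Phi(a,c)\le m^*(a,c)\le\left(1+\frac1N\right)\Phi(a,c).$$

By (a) and (1), the curve $\phi(Nc)$ is the exact coverage-imprecision frontier in this regime. Imperfect indistinguishability cannot improve on it.

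For the proof, we use the rescaled function
$$\Lambda(h,t)=(n+h)\,m^*\!\left(\frac h{n+h},\frac t{n+h}\right),\qquad1\le h\le t.$$
It is nonincreasing in $t$. It is also convex, since it is the perspective of the convex function $m^*$ composed with an affine map. We apply Proposition 3 to $p=(h,1,\dots,1)/(n+h)$, and state all weights multiplied by $n+h$.

*Lemma 1:* Under the hypothesis of Theorem 2, let $H\in[1,n]$, and let $J\ge0$ be an integer with $HJ\le n$. If $H$ is an integer or $HJ=n$, then
$$\Lambda(H,H+J)\le\frac{H^2+n}{H+J}.$$

*Proof:* Spread weight $H$ evenly over the sets consisting of index $1$ and $J$ other indices. Each other index receives $HJ/n$. If $HJ=n$, we are done, since the total weight is $H=(H^2+n)/(H+J)$.

Otherwise, $H$ is an integer and $H+J\le n$. This is clear for $J=0$, and follows from $H+J-1\le HJ<n$ for $J\ge1$. Spread weight $(n-HJ)/(H+J)$ evenly over the subsets of $\{2,\dots,N\}$ of size $H+J$. Each index other than $1$ has now received weight $1$. Every set used has rescaled probability $H+J$, and the total weight is $(H^2+n)/(H+J)$. □

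*Proof of Theorem 2:* All lower bounds follow from Theorem 1 and $\alpha_{imp}\ge\alpha_{ind}$, because the bounds are nonincreasing in $\alpha_{cov}$.

For (a), Lemma 1 with $H=1$ and $J=k-1$ gives $m^*(1/N,k/N)\le1/k$ for $k=1,\dots,N$. Convexity gives the intermediate values.

For (b), the case $a=1$ is immediate. Otherwise, $a\ge1/2$ means $h\ge n$. Weight $h$ on $\{1\}$ and weight $1$ on $\{2,\dots,N\}$ give $\Lambda(h,h)\le h+1$. Weight $h-n$ on $\{1\}$ and weight $1$ on each pair $\{1,i\}$ give $\Lambda(h,h+1)\le h$. Convexity and monotonicity yield $\Lambda(h,t)\le\max\{h,2h+1-t\}$, which is (b).

The upper bound in (c) is a rounding argument, given in the appendix. □

### D. Separated Radii

When $R_{cov}\ge2R_{imp}$, cluster obfuscators and their mixtures are optimal.

*Theorem 3 (Exact Region for Separated Radii):* If $R_{cov}\ge2R_{imp}$, the set of attainable triples is exactly $\mathcal P_N$.

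*Proof:* Proposition 4 gives one inclusion. Since $\mathcal P_N$ is closed and convex, it remains to show that the triple $(a,c,m)$ of each block belongs to it.

*Step 1: clustering the block.* Among the remaining indices, choose one of largest probability and call it $i_j$. Remove the set $C_j$ of all remaining indices whose queries lie within $2R_{imp}$ of $z_{i_j}$. Repeat until no index remains.

Guessing $z_{i_j}$ in the coverage game shows that $p(C_j)\le c$. The centers $z_{i_j}$ are more than $2R_{imp}$ apart, so a hint is within $R_{imp}$ of at most one center. An adversary who outputs that center wins whenever $X$ is a center. Hence $m\ge\sum_jp_{i_j}$.

Set $k_j=|C_j|$, $\pi_j=p(C_j)/a$, and $\rho=c/a\in[1,N]$. Since $p_{i_1}=a$ and each center is the most likely element of its cluster,
$$\pi_1\ge1,\qquad\pi_j\le\min(\rho,k_j),\qquad\frac ma\ge1+\sum_{j\ge2}\frac{\pi_j}{k_j}.$$

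*Step 2: rounding.* Draw $U$ uniformly in $[0,1)$ and put $r=\lfloor\rho+U\rfloor$. Then $\mathbb Er=\rho$, and $\mathbb E\min(r,k)=\min(\rho,k)$ for every integer $k$.

Form a random list $\mathcal L$ of positive integers. Its first entry is $\lfloor\pi_1+U\rfloor$, which is at most $\min(r,k_1)$. For each $j\ge2$, include $k_j$ with probability $\pi_j/\min(\rho,k_j)$, independently of $U$. The entries sum to at most $N$. Define
$$\tau=\sum_{k\in\mathcal L}\min(r,k),\qquad\mu=\sum_{k\in\mathcal L}\frac{\min(r,k)}k.$$
Then $\mathbb E\tau=\sum_j\pi_j=1/a$ and $\mathbb E\mu=1+\sum_{j\ge2}\pi_j/k_j\le m/a$.

*Step 3: merging.* Fix an outcome. While $\mathcal L$ has two entries $k\le k'<r$, replace them by $k-1$ and $k'+1$, deleting any zero. This preserves $\tau$ and the sum of the entries, and does not increase $\mu$. It also leaves an entry that is at most $r$. The process stops because the sum of squares increases.

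The final list has one entry $s\le r$ and $g\ge0$ further entries, each at least $r$. Thus $\tau=s+gr\le N$. The further entries sum to at most $N-s$, and $\phi$ is convex and decreasing. It follows that
$$\mu\ge1+gr\,\phi\!\left(\frac{N-s}g\right),$$
where again the last term is zero if $g=0$. Therefore $(1,r,\mu)/\tau\in\mathcal P_N$.

*Step 4: averaging.* Since $\mathbb E[a\tau]=1$, the point
$$(a,\ c,\ a\,\mathbb E\mu)=\mathbb E\left[a\tau\cdot\frac{(1,r,\mu)}\tau\right]$$
is a convex combination of points of $\mathcal P_N$. As $a\,\mathbb E\mu\le m$, we conclude that $(a,c,m)\in\mathcal P_N$. □

For example, let $N=3$. The generating points with first coordinate $1/3$ are $(\frac13,\frac13,1)$, $(\frac13,\frac23,\frac23)$, and $(\frac13,1,\frac13)$. Under perfect indistinguishability, $\alpha_{cov}\le1/2$ therefore forces $\alpha_{imp}\ge5/6$. Yet $v(1,1,1)$ has $\alpha_{cov}=1/2$ and $\alpha_{imp}=3/4$. For separated radii, a designer can thus gain by making the queries unequally likely.

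*Assumptions:* The lower bounds use only that $d(Q,X)\le R_{imp}$. They hold for any hint with this property, uniform or not. The ordering $R_{imp}\le R_{cov}$ cannot simply be dropped. Suppose $R_{cov}<R_{imp}$, take $N$ queries at mutual distance $R_{imp}$, and always send them all in random order. Then all three guarantees equal $\max_xT_X(x)$, and there is no tradeoff.

## V. Obfuscators for a Given User

The preceding constructions choose the query space and the user. We now take both as given.

### A. Construction

Suppose that $T_X$ has finite support, partitioned into *cells*. Two cells *conflict* if some ball of radius $R_{cov}$ meets both. In particular, each cell conflicts with itself.

*Definition 1:* For an integer $G\ge1$ and $\varepsilon\ge0$, the user is *$(G,\varepsilon)$-regular* if there is such a partition in which every cell $A$ satisfies:

1. $T_X(x)\le T_X(A)/N$ for all $x\in A$.
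2. $\sum_q\max_{x\in A}T_{Q|X}(q|x)\le1+\varepsilon$.
3. The cells that conflict with $A$ have total probability at most $1/G$.

Informally, no query dominates its cell, a hint says little about the query within a cell, and no neighborhood dominates the user's interests.

We use the Hajnal-Szemerédi theorem [5]: a graph of maximum degree less than $k$ has a proper coloring with $k$ colors whose class sizes differ by at most one.

*Lemma 2:* Let $\nu$ be a distribution on a finite set with a reflexive, symmetric conflict relation. Suppose that the elements conflicting with any given element have total mass at most $1/G$. Then there is a random $G$-tuple of pairwise nonconflicting elements in which every coordinate has law $\nu$.

*Proof:* The admissible distributions form a rational polytope, and the conclusion is preserved under mixtures. We may thus assume that $\nu$ is rational. Choose a common denominator $M$ divisible by $G$, and replace each element $x$ by $M\nu(x)$ tokens. Join distinct tokens whose elements conflict.

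Every degree is less than $M/G$. By [5], the tokens split into $M/G$ independent sets of size $G$. Choose one of these sets uniformly, and order it uniformly. Each coordinate is then a uniform token. □

*Theorem 4 (Attainment for Regular Users):* Let the user be $(G,\varepsilon)$-regular. Let $(a,c,m)$ be a convex combination of points $v(s,r,g)$ with $g<G$. Then this user has an obfuscator with
$$\alpha_{ind}\le a,\qquad\alpha_{cov}\le c,\qquad\alpha_{imp}\le(1+\varepsilon)m.$$

*Proof:* Draw a point $v(s,r,g)$ according to the coefficients of the combination. Let $C_1,\dots,C_{g+1}\subseteq\{1,\dots,N\}$ be its clusters and $p$ its probability vector, as in Proposition 4.

By Lemma 2 and condition 3, draw pairwise nonconflicting cells $A_1,\dots,A_{g+1}$, each with the law of the cell of $X$. By Lemma 2 applied to the equality relation, and condition 1, draw $N$ distinct queries in each $A_j$, each with law $T_X(\cdot\mid A_j)$. Put the first $|C_j|$ of them in the positions $C_j$. This gives distinct queries $x_1,\dots,x_N$, each with law $T_X$ given the chosen point. Let $W$ record all these choices.

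Given $W$, let $X=x_i$ with probability $p_i$, and let $Z$ be a uniform shuffle of $x_1,\dots,x_N$. Then $X\sim T_X$. We take the conditional law of $Z$ given $X$ as the obfuscator.

Revealing $W$ can only help the adversary. Given $W$, the best probability of finding $X$ is $\max_ip_i$. A ball of radius $R_{cov}$ meets at most one chosen cell, so the coverage adversary wins with probability at most $\max_jp(C_j)$. By condition 2, the imprecision adversary wins with probability at most
$$\sum_q\max_ip_iT_{Q|X}(q|x_i)\le(1+\varepsilon)\sum_j\max_{i\in C_j}p_i.$$
Averaging over the chosen point proves the result. □

When $R_{cov}\ge2R_{imp}$, Theorems 3 and 4 therefore determine the best guarantees of every $(N,\varepsilon)$-regular user, up to a factor $1+\varepsilon$ in imprecision.

### B. Application

The experiments in [1] use $N=10$ and $R_{cov}=R_{imp}=0.05$. The query space consists of $L$ independent uniform points on the unit two-dimensional torus, and the user is uniform on these points.

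*Corollary 2:* In this setting, fix $\varepsilon>0$. Almost surely, for all large $L$ and each $G\in\{1,\dots,10\}$, some obfuscator has
$$\alpha_{cov}\le1/G,\qquad\alpha_{imp}\le(1+\varepsilon)\,\phi(10/G).$$
If $G$ divides $10$, it also has perfect indistinguishability.

*Proof:* Write $R=0.05$. Take as cells the squares of a fixed grid with half-diagonal $\delta\le0.02$, small enough that $((R+\delta)/(R-\delta))^2<1+\varepsilon$. We apply the strong law of large numbers to finitely many regions.

Every cell eventually contains at least $10$ points, which gives condition 1. For a cell with center $o$, each hint ball lies between the disks of radii $R-\delta$ and $R+\delta$ about $o$. The sum in condition 2 is at most the ratio of the point counts of these disks, which is eventually below $1+\varepsilon$. All conflicting cells lie within $2R+3\delta\le0.16$ of $o$, and $\pi(0.16)^2<1/10$. The user is thus eventually $(10,\varepsilon)$-regular.

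Let $r=\lfloor10/G\rfloor$, and apply Theorem 4 to $v(r,r,G-1)$. All its clusters have size $r$ or $r+1$, so this point equals $(1/(Gr),\,1/G,\,\phi(10/G))$. □

By (1), these obfuscators are optimal within a factor $1+\varepsilon$. For $G\in\{1,2,5,10\}$, their product $\alpha_{cov}\alpha_{imp}$ is at most $(1+\varepsilon)/N$. At these coverage levels, the gap observed in [1] can therefore be made arbitrarily small once the space is dense enough.

## VI. Discussion

### A. Related Work

The closest result is [1, Thm. 2], which supplies the model and the idea of comparing the two games on the same balls. Its proof counts the queries in a ball, which requires a uniform posterior. We know of no earlier extension to imperfect indistinguishability. Earlier evaluations of obfuscators [3], [4] focus on attacks and on measuring privacy.

The three guarantees are posterior vulnerabilities in the sense of quantitative information flow [6]. The negative logarithm of $c(z)$ is the fuzzy min-entropy [7] of the posterior. Condition 2 of Definition 1 bounds the maximal leakage [8] of the hint within a cell.

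Several of our tools are classical. The covering problem in Proposition 2 is a form of the Gilmore-Gomory relaxation of bin packing [9]. For one block, it implies $c(z)m(z)\ge\sum_ip_i^2$, an instance of Fulkerson's inequality for anti-blocking pairs [10]. This offers another route to (2). Sakai et al. [11] prove a related bound for weighted independent sets, and Step 1 of Theorem 3 is a standard greedy argument of that kind. Piecewise linear envelopes caused by integer support sizes also appear in the work of Feder and Merhav [12].

Sending mutually distant queries as a fixed group has been proposed for web search [13] and for location privacy [14]. Theorem 4 combines such groups with tight clusters, while preserving the user distribution exactly.

### B. Limitations and Future Work

Three questions remain open.

1. For $R_{imp}\le R_{cov}<2R_{imp}$ and $1/N<a<1/2$, we determine $m^*(a,c)$ in general only within the factors of Theorem 2(c).
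2. Theorem 4 requires a regular user whose distribution is known exactly, and we make no claim about efficiency on natural language. Corollary 2 is asymptotic and gives no numerical value for the $10^6$ points used in [1].
3. All our results concern a single query. Correlated streams require further analysis.

## VII. Conclusion

When $R_{imp}\le R_{cov}$, coverage and imprecision conflict for every block obfuscator, whatever its indistinguishability. The bound on their product is quadratic in $\alpha_{ind}$, and the conjectured linear bound fails for every $N\ge3$. Over all query spaces and users, the attainable guarantees are known exactly when $R_{cov}\ge2R_{imp}$, and up to a relative error of $1/N$ in imprecision when $R_{imp}\le R_{cov}<2R_{imp}$. For regular users, the guarantees of cluster obfuscators can be reproduced with a small loss in imprecision.

## Appendix: Upper Bound in Theorem 2(c)

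We must show that, for $1\le h\le t$,
$$\Lambda(h,t)\le\left(1+\frac1N\right)\max\{h,F(h,t)\}.$$
Write $D=h^2+n$, so that $D\ge N$ and $F(h,t)\ge D/t$.

If a random variable $V$ takes two values $0<v_0\le v_1$ and has mean $v$, then
$$v\,\mathbb E[1/V]=1+\frac{(v-v_0)(v_1-v)}{v_0v_1}\le1+\frac{(v_1-v_0)^2}{4v_0v_1}.\tag{7}$$
In particular, $v\phi(v)\le1+1/(4k(k+1))$ for $k=\lfloor v\rfloor$.

*Case 1: $h\ge n$.* We use Theorem 2(b). If $t\ge h+1$, then $\Lambda(h,t)=h$. Otherwise, write $t=h+\delta$ with $0\le\delta<1$. Then
$$t\Lambda(h,t)=(h+\delta)(h+1-\delta)\le h^2+h+\tfrac14\le\left(1+\tfrac1N\right)D.$$
The last step follows from $h-h^2/N\le N/4$ and $(N+1)/4\le n$.

From now on, $h<n$, and hence $N\ge3$. Let $k_0=\lfloor2\sqrt n\rfloor\ge2$. We have
$$k_0(k_0-1)\ge n.\tag{8}$$
Indeed, $n<(k_0+1)^2/4$. For $k_0=2$, this forces $n\le2$. For $k_0\ge3$, we have $(k_0+1)^2/4\le k_0(k_0-1)$.

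*Case 2: $h<n$ and $t\le k_0$.* With one uniform $U\in[0,1)$, put $H=\lfloor h+U\rfloor$ and $K=\lfloor t+U\rfloor$. Then $1\le H\le n$, $H\le K$, and $H(K-H)\le k_0^2/4\le n$. Lemma 1 and convexity give
$$\Lambda(h,t)\le\mathbb E\left[\frac{H^2+n}K\right]=F(h,t)+\mathbb E\left[\frac{(H-hK/t)^2}K\right].$$
The variable $H-hK/t$ has mean zero. Both $H$ and $K$ have variance at most $1/4$. Their covariance is nonnegative, since both are nondecreasing in $U$. As $h/t\le1$, we obtain $\mathbb E(H-hK/t)^2\le1/2$. Finally, $K\ge\lfloor t\rfloor\ge t/2$, so the last term is at most $1/t\le F(h,t)/N$.

*Case 3: $h<n$ and $t>k_0$.* Choose $x\in[1,n]$ with $n\phi(x)=h$, and let $j=\lfloor x\rfloor$. Then $n/(j+1)\le h\le n/j$. Call the numbers $h,h+1,\dots,h+j,h+x$ *nodes*. We claim that every node $v>k_0-1$ satisfies
$$v\Lambda(h,v)\le\left(1+\frac1{2N}\right)D.\tag{9}$$

First consider $v=h+x$. Let $J\in\{\lfloor x\rfloor,\lceil x\rceil\}$ be random with mean $x$, and let $H=n/J$. Then $\mathbb EH=h$. Lemma 1 gives $\Lambda(H,H+J)\le H$, so convexity gives $\Lambda(h,h+x)\le h$. By (7),
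$$vh=h^2+nx\phi(x)\le D+\frac n{4j(j+1)}\le D+\frac{h^2}{2n}\le D+\frac D{2N}.$$
The last two steps use $h\ge n/(j+1)$ and $h\le n$, respectively.

Next consider $v=h+J$ for an integer $0\le J\le j$, so that $hJ\le n$. Let $H$ be random with mean $h$, taking the values $\lfloor h\rfloor$ and $\min(\lceil h\rceil,n/J)$, where $n/0=\infty$. Both values satisfy the hypotheses of Lemma 1.

Put $k=\lfloor v\rfloor$. Then $H+J\in[k,k+1]$, where $\phi$ is affine and dominates the reciprocal. Hence
$$\Lambda(h,v)\le\mathbb E\left[H-J+\frac{n+J^2}{H+J}\right]\le h-J+(n+J^2)\phi(v).$$
Multiplying by $v$ and using (7), we get
$$v\Lambda(h,v)\le D+\frac{n+J^2}{4k(k+1)}\le D+\frac12.$$
Here we used $k\ge J$, $k\ge k_0-1$, and (8). Since $D\ge N$, this proves (9).

If $t\ge h+x$, monotonicity gives $\Lambda(h,t)\le h$. Otherwise, $t$ lies between consecutive nodes $v_0\le t\le v_1$ with $v_1-v_0\le1$. We have $v_0>k_0-1$ and $v_1>k_0$, so $v_0v_1\ge n$ by (8). Convexity, (9), and (7) now give
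$$\Lambda(h,t)\le\left(1+\frac1{2N}\right)\left(1+\frac1{4n}\right)\frac Dt\le\left(1+\frac1N\right)F(h,t),$$
where the last step uses $N\ge3$. □
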